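\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\bl}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\hb}{\hat{\boldsymbol{\beta}}}
\newcommand{\De}{\boldsymbol{\Delta}}

\begin{document}

\title{\bf A three-quarter power law for feasible weighted least squares with normal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted least squares with subscedastic working variances $g(\omega_i)$ never has larger generalized variance than ordinary least squares, but it cannot be computed when the error variances $\omega_i$ are unknown. For independent normal errors and no model for the variances, we determine which of these oracle estimates can be matched by a feasible one. The dividing line is $g(\omega)=\omega^{3/4}$. We show that a normal scale mixture has Fisher information at most $(\E\,\omega^{-3/4})^2/\E\,\omega^{-1/2}$. Hence no estimate improves on the three-quarter power oracle in large samples when the variances are drawn independently of the design. Along designs of fixed dimension with vanishing leverage and variances in an arbitrary compact range, an oracle can be matched within a constant that is free of the range if and only if $g$ grows uniformly more slowly than some power below $3/4$. For $g(\omega)=\omega^\gamma$ with $0\le\gamma<3/4$, the best constant is $\Gamma(3/2)\Gamma(3/2-2\gamma)/\Gamma(3/2-\gamma)^2$. A single estimate attains the best constant for every $g$. In finite samples, for every design and all variances, a second estimate matches the three-quarter power oracle up to logarithmic factors, once each variance is raised to at least the squared error of its fitted value.
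\end{abstract}

\section{Introduction}\label{sec:intro}

When observations differ in precision, weighting them can reduce the variance of a regression estimate by an arbitrarily large factor. An analyst who does not know which observations are the precise ones can expect only part of this gain. The purpose of this article is to say exactly which part. We work with the linear model
\begin{equation}\label{eq:model}
\bl y=\X\be+\bs\varepsilon,\qquad \bs\varepsilon\sim N_n(\bl 0,\Om),\qquad \Om=\mathrm{diag}(\omega_1,\dots,\omega_n),
\end{equation}
where $\X\in\mathbb R^{n\times p}$ has full column rank and rows $\x_i^\top$, and the variances $\omega_i>0$ are unknown. For a positive diagonal matrix $\tilde\Om$ of working variances, the estimate $(\X^\top\tilde\Om^{-1}\X)^{-1}\X^\top\tilde\Om^{-1}\bl y$ has covariance matrix
\[
H_\X(\tilde\Om,\Om)=(\X^\top\tilde\Om^{-1}\X)^{-1}\X^\top\tilde\Om^{-1}\Om\tilde\Om^{-1}\X(\X^\top\tilde\Om^{-1}\X)^{-1}.
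\]
The choices $\tilde\Om=\bl I_n$ and $\tilde\Om=\Om$ give ordinary least squares (OLS) and optimally weighted least squares (WLS).

\citet{bzl} characterized the working variances that do at least as well as OLS in generalized variance for every design, and called them \textit{subscedastic}. Their principal examples are $\tilde\Om=g(\Om)$, where $g:(0,\infty)\to(0,\infty)$ satisfies
\begin{equation}\label{eq:grm}\tag{GRM}
g(\omega)\text{ is non-decreasing}\quad\text{and}\quad g(\omega)/\omega\text{ is non-increasing}.
\end{equation}
We call the resulting estimate the \textit{$g$-oracle}. The powers $\omega^\gamma$, $0\le\gamma\le1$, give oracles that run from OLS to WLS. Since an oracle depends on $\Om$, \citet{bzl} asked to what extent such estimates are feasible. They showed that the Huber and $t$ regression estimates imitate particular oracles, within a factor that depends on the largest variance.

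Earlier work approaches the gap between OLS and WLS in three ways. If the variance is a smooth function of the covariates, it can be estimated and the gap closes \citep{carroll,robinson}. Without a correct variance model, one can combine estimating equations or choose between estimates so as to improve on OLS in large samples \citep{cragg,newey,romano,gafarov}. These results do not say how much of the gap is recovered. The third approach allows arbitrary variances and studies rates of convergence. \citet{chierichetti} showed that the WLS rate is then out of reach even for a common mean. \citet{liang} and \citet{cv24} found the minimax rate, up to logarithms, when a given number of the variances are bounded. \citet{cv25} and \citet{han} obtained near-optimal bounds for location under normal scale mixtures. \citet{cs} extended results of both kinds to regression with independent sub-Gaussian covariates that are independent of the errors. These guarantees are expressed through the number of small variances or through a Hellinger modulus, and they hold up to logarithmic factors.

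We show that the limit of feasible estimation is itself a subscedastic oracle, namely the one with $g(\omega)=\omega^{3/4}$. Our results are as follows.
\begin{enumerate}
\item If the variances are drawn independently from any distribution with compact support in $(0,\infty)$, no estimate has smaller maximum risk than the large-sample variance of this oracle. For a fixed list of variances in unknown order, the same bound holds within a factor of $7$.
\item For each $g$ satisfying \eqref{eq:grm}, we find the smallest factor within which a feasible estimate can match the $g$-oracle in every contrast. This result is asymptotic, with $p$ fixed, vanishing leverage, and variances in an arbitrary compact range. The factor is bounded over all ranges exactly when $g$ grows uniformly more slowly than some power below $3/4$.
\item For every $n\ge2$, $\X$ and $\Om$, an estimate without tuning parameters matches the three-quarter power oracle up to logarithms, after the variances are floored at the squared errors of the fitted values. No efficient algorithm is claimed for this estimate.
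\end{enumerate}

Sections \ref{sec:limit}, \ref{sec:price} and \ref{sec:finite} present these results in turn, and Section \ref{sec:disc} discusses what remains open. All proofs are collected in Appendix \ref{app}.

\section{A limit on feasible efficiency}\label{sec:limit}

Let $\mathcal P$ be the set of probability distributions with compact support in $(0,\infty)$. For $1\le R\le\infty$, let $\mathcal P_R$ consist of those for which the ratio of the largest to the smallest support point is at most $R$. For $P\in\mathcal P$ define
\[
h_g(P)=\frac{\int\omega\, g(\omega)^{-2}\,dP}{\{\int g(\omega)^{-1}\,dP\}^2},
\]
and write $h_\gamma$ when $g(\omega)=\omega^\gamma$. In the location model $\X=\bl 1_n$, the $g$-oracle has variance exactly $h_g(P_n)/n$, where $P_n$ is the empirical distribution of the variances. For a general design with small leverages and variances drawn from $P$, its covariance is approximately $h_g(P)(\X^\top\X)^{-1}$.

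An error whose variance is drawn from $P$ has density $f_P(z)=\int\omega^{-1/2}\phi(z/\sqrt\omega)\,dP$, where $\phi$ is the standard normal density. Its Fisher information for location is $I(P)=\int (f_P')^2/f_P$. The Cram\'er--Rao inequality and the convexity of information \citep[see][]{eskenazis} give $h_1(P)\le1/I(P)\le h_0(P)$. These bounds place the best feasible variance somewhere between those of WLS and OLS. Our first theorem locates it.

\begin{theorem}\label{thm:info}
For every finite $R$ and every $P\in\mathcal P_R$,
\begin{equation}\label{eq:main}
h_{3/4}(P)\;\le\;\frac1{I(P)}\;\le\;4(1+\log R)\,h_{3/4}(P).
\end{equation}
Equality holds on the left if and only if $P$ is a point mass. The order $\log R$ on the right cannot be improved.
\end{theorem}

Both inequalities hold for each $P$ separately. The first has a finite-sample consequence for all estimates, linear or not.

\begin{corollary}\label{cor:iid}
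Let $\omega_1,\dots,\omega_n$ be independent with distributions $P_1,\dots,P_n\in\mathcal P$, and let \eqref{eq:model} hold given the variances. For every $\X$, every $\bl c\in\mathbb R^p$, and every estimate $\hb$, which may depend on $P_1,\dots,P_n$,
\[
\sup_{\be}\E\{\bl c^\top(\hb-\be)\}^2\ge\bl c^\top\Big\{\sum_{i=1}^n\frac{\x_i\x_i^\top}{h_{3/4}(P_i)}\Big\}^{-1}\bl c .
\]
\end{corollary}

For example, suppose that $\omega_i=v_i\xi_i$, where $v_i$ is a known function of the covariates and the $\xi_i$ are independent draws from one distribution. The bound is then the large-sample variance obtained with working variances $v_i\xi_i^{3/4}$. The explained part of the variance counts in full, and the unexplained part counts to the power $3/4$.

If the variances are a fixed list known to the analyst up to order, the errors are no longer independent draws from a mixture, and the data carry more information. The same limit persists up to an absolute constant.

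\begin{theorem}\label{thm:list}
Fix $n$ positive numbers with empirical distribution $P_n$. For every $\X$, every $\bl c$, and every estimate $\hb$, which may depend on $P_n$,
\[
\sup_{\be,\Om}\E\{\bl c^\top(\hb-\be)\}^2\ge\tfrac17\,h_{3/4}(P_n)\,\bl c^\top(\X^\top\X)^{-1}\bl c,
\]
where the diagonal of $\Om$ ranges over the orderings of the $n$ numbers.
\end{theorem}

\section{The price of subscedastic weights}\label{sec:price}

We now allow the variances to be related to the design in any way. Fix $p$. Call a sequence $(\X_n,\Om_n)$ \textit{$R$-regular} if $\max_i\x_i^\top(\X_n^\top\X_n)^{-1}\x_i\to0$ and all variances in the sequence lie in one interval $[\omega_-,\omega_+]\subset(0,\infty)$ with $\omega_+/\omega_-\le R$. The interval is not known to the analyst, and $R=\infty$ allows any such interval.

An estimate $\hb=\hb(\X,\bl y)$ \textit{matches the $g$-oracle within the factor $\kappa$} if
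\begin{equation}\label{eq:match}
\limsup_{n\to\infty}\E\min\left[M,\ \frac{\{\bl c_n^\top(\hb-\be_n)\}^2}{\bl c_n^\top H_{\X_n}(g(\Om_n),\Om_n)\bl c_n}\right]\le\kappa
\end{equation}
for every $R$-regular sequence, all true coefficients $\be_n$, all $\bl c_n\ne\bl0$, and all $M<\infty$. The truncation at $M$ makes \eqref{eq:match} a statement about limiting distributions. Because $\bl c_n$ is arbitrary, it is a comparison in the Loewner order. The \textit{price} $\kappa_R(g)$ is the infimum of the factors that can be achieved, and we write $\kappa(g)=\kappa_\infty(g)$.

\begin{theorem}\label{thm:price}
For every $p$, every $1\le R\le\infty$, and every $g$ satisfying \eqref{eq:grm},
\begin{equation}\label{eq:price}
\kappa_R(g)=\sup_{P\in\mathcal P_R}\frac1{I(P)\,h_g(P)} .
\end{equation}
There is one estimate $\hb_A$, depending on neither $g$ nor $R$, that satisfies \eqref{eq:match} with $\kappa=\kappa_R(g)$ for all such $g$ and $R$. In the location model, along regular sequences with $P_n\to P$ weakly, it also satisfies $\limsup\E\min\{M,n(\hat\beta_A-\beta_n)^2\}\le1/I(P)$.
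\end{theorem}

The estimate $\hb_A$ is a one-step correction of OLS that uses a slowly growing set of estimating equations. This construction follows the adaptive estimates of \citet{bickel} and \citet{newey}. Its role here is to reduce a question about all designs to the scalar problem \eqref{eq:price}, which the next theorem resolves.

\begin{theorem}\label{thm:law}
Let $g$ satisfy \eqref{eq:grm}.
\begin{enumerate}
\item[(a)] The price $\kappa(g)$ is finite if and only if there are $K<\infty$ and $\gamma<3/4$ such that
\begin{equation}\label{eq:slow}
g(t\omega)\le K\,t^{\gamma}g(\omega)\qquad\text{for all }\omega>0,\ t\ge1 .
\end{equation}
\item[(b)] The quantity $\sup_{P\in\mathcal P}I(P)h_g(P)$ is finite if and only if there is $K<\infty$ such that
\begin{equation}\label{eq:fast}
g(t\omega)\ge K^{-1}t^{3/4}g(\omega)\qquad\text{for all }\omega>0,\ t\ge1 .
\end{equation}
In that case it is at most $K^2$.
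\item[(c)] If $g(\omega)=\omega^\gamma$ with $0\le\gamma<3/4$, then
\[
\kappa(g)=\frac{\Gamma(3/2)\,\Gamma(3/2-2\gamma)}{\Gamma(3/2-\gamma)^2}.
\]
\end{enumerate}
\end{theorem}

By the last statement of Theorem \ref{thm:price}, an oracle that violates \eqref{eq:fast} can be beaten by an arbitrarily large factor. Thus every power below $3/4$ can be matched within a constant and is sometimes far outperformed. Every power from $3/4$ to $1$ is out of reach. Table \ref{tab} lists some prices. The entry at $\gamma=0$ says that $\hb_A$ is asymptotically at least as efficient as OLS in every contrast, while it also meets every other bound in the table.

\begin{table}[ht]\centering
\begin{tabular}{@{}lccccccc@{}}\toprule
$\gamma$ & $0$ & $1/4$ & $3/8$ & $1/2$ & $5/8$ & $0.7$ & $\ge3/4$\\ \midrule
price & $1$ & $1.079$ & $1.225$ & $\pi/2$ & $2.706$ & $6.220$ & $\infty$\\ \bottomrule
\end{tabular}
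\caption{The price of the oracle with working variances $\omega_i^\gamma$.}\label{tab}
\end{table}

The proof also connects oracles with robust regression. Under \eqref{eq:slow}, finiteness of the price is certified by the score $\psi(z)=z/g(z^2)$, which puts a squared residual in place of each unknown variance. For $g(\omega)=\omega^\gamma$ this is the score of $L_q$ regression with $q=2-2\gamma$, and its sandwich covariance matrix is exactly $\kappa(g)H_\X(g(\Om),\Om)$. In particular, the familiar factor $\pi/2$ of least absolute deviations is the least at which any estimate can imitate weighting by inverse standard deviations.

The weight function that \citet{bzl} associate with the Huber estimate is $g_k(\omega)=1/\Pr(|Z|\le k/\sqrt\omega)$, with $Z$ standard normal. It satisfies \eqref{eq:slow} with $\gamma=1/2$, so its price is finite. The function they associate with the $t$ estimate satisfies $g(\omega)/\omega\to1$ as $\omega\to\infty$, so its price is infinite. No estimate can imitate that oracle within a factor that is free of the range of the variances. The same is true of the regularized working variances $\omega_i+s$.

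When the range is restricted, even WLS has a finite price. OLS matches WLS within the Kantorovich factor $(1+R)^2/(4R)$, and this is sharp for OLS \citep{watson}. For the best feasible estimate, $R$ is replaced by its fourth root.

\begin{corollary}\label{cor:kant}
For $g(\omega)=\omega$ and $1\le R<\infty$,
\[
\frac{(1+R^{1/4})^2}{4R^{1/4}}\le\kappa_R(g)\le3.2\,R^{1/4}.
\]
\end{corollary}

\section{Estimation in finite samples}\label{sec:finite}

Theorem \ref{thm:price} holds $p$ and the range of the variances fixed as $n$ grows. We now remove both restrictions at the cost of logarithmic factors. For $\bl b,\bl a,\bl e\in\mathbb R^p$, let
\[
S(\bl b,\bl a,\bl e)=\Big\{(\x,y):\ 0<|\x^\top\bl a|\le(\x^\top\bl e)^2,\quad 0<\frac{y-\x^\top\bl b}{\x^\top\bl a}\le1\Big\}.
\]
This is the slab between the regression planes with coefficients $\bl b$ and $\bl b+\bl a$, over a region of covariate space selected by $\bl e$. Let $N(\bl b,\bl a,\bl e)$ be the number of data points $(\x_i,y_i)$ in it. Of two adjacent slabs of equal width, the one farther from the true plane has the smaller expected count. We measure how badly a candidate $\bl b$ violates this by
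\[
T(\bl b)=\max_{t\ge0,\ \bl a,\ \bl e}\Big\{\sqrt{N(\bl b+t\bl a,\bl a,\bl e)}-\sqrt{N(\bl b+t\bl a,-\bl a,\bl e)}\Big\},
\]
and let $\hb_S$ minimize $T$. The function $T$ takes finitely many values and is semialgebraic in $(\bl b,\bl y)$, so a measurable minimizer exists. The idea of comparing counts in adjacent windows is due to \citet{cv24,cv25}, and \citet{cs} use related counts in regression. The restriction $|\x^\top\bl a|\le(\x^\top\bl e)^2$ is what produces the oracle's covariance matrix for an arbitrary design.

\begin{theorem}\label{thm:finite}
There is an absolute constant $C$ with the following property. Let $n\ge2$ and $0<\delta<1$, and put $\Lambda^2=C(\log n)^3\{p\log n+\log(1/\delta)\}$. For $\De\in\mathbb R^p$, let $\Om_{\De}$ be the diagonal matrix with entries $\max\{\omega_i,(\x_i^\top\De)^2\}$. For every $\X$, $\Om$ and $\be$ in \eqref{eq:model}, with probability at least $1-\delta$,
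\begin{equation}\label{eq:finite}
\De^\top H_\X(\Om_{\De}^{3/4},\Om_{\De})^{-1}\De\le\Lambda^2
\end{equation}
for all $\De$ on the segment from $\bl0$ to $\hb_S-\be$.
\end{theorem}

The floor is inactive when the oracle's fitted values are much more precise than the individual observations.

\begin{corollary}\label{cor:finite}
Let $\bl H=H_\X(\Om^{3/4},\Om)$. If $\Lambda^2\,\x_i^\top\bl H\x_i<\omega_i$ for all $i$, then with probability at least $1-\delta$,
\[
(\hb_S-\be)^\top\bl H^{-1}(\hb_S-\be)\le\Lambda^2 .
\]
\end{corollary}

For the oracle itself this quadratic form has the $\chi^2_p$ distribution, so only logarithmic factors are lost.

The oracle also explains a known rate. In the location model, put $\eta_i=\min(1,|\hat\beta_S-\beta|/\sqrt{\omega_i})$. Then \eqref{eq:finite} reads $(\sum\eta_i^{3/2})^2\le\Lambda^2\sum\eta_i$, and H\"older's inequality gives $\sum\eta_i^{3/2}\le\Lambda^{3/2}n^{1/4}$. If $m>\Lambda^{3/2}n^{1/4}$ of the variances are at most one, it follows that $|\hat\beta_S-\beta|\le\Lambda(n/m^4)^{1/6}$. This is the minimax rate of \citet{liang} and \citet{cv24} in that regime, up to logarithms.

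\section{Discussion}\label{sec:disc}

Subscedastic weights were introduced as a compromise between OLS and WLS. With normal errors they also provide a scale on which all feasible estimates can be measured, and the attainable part of that scale ends at the exponent $3/4$. To go further in general one needs information about which observations are precise, such as a variance model or replicates.

Several questions remain. We do not know whether the constant $1/7$ in Theorem \ref{thm:list} can be raised to one. The estimate $\hb_A$ involves a sequence of thresholds that is shown to exist but is not computed, and we have no algorithm for $\hb_S$ that is polynomial in $p$. The powers of $\log n$ in Theorem \ref{thm:finite} have not been optimized. Finally, the exact constants use normality, and it would be useful to know for which other error distributions the critical exponent is still $3/4$.

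\appendix
\section{Proofs}\label{app}

Throughout, $Z$ is standard normal and $p_0=\Pr(|Z|\ge1)=0.3173\ldots$. We write $\lambda=\omega^{-1/2}$ and $\phi_\lambda(z)=\lambda\phi(\lambda z)$, so that $\phi_\lambda'=-\lambda^2z\phi_\lambda$ and
\begin{equation}\label{eq:gauss}
\int z^2\phi_\lambda\phi_\mu\,dz=\phi(0)\,\lambda\mu\,(\lambda^2+\mu^2)^{-3/2}.
\end{equation}
The formulas for $I$ and $1/h_g$ make sense for finite measures and are homogeneous of degree one. The product $Ih_g$ can therefore be computed without normalizing $P$. It is also unchanged if $g$ is multiplied by a constant, or if all variances are multiplied by $s$ and $g$ is replaced by $g(\cdot/s)$.

Let $\omega\sim P$ be independent of $Z$. For any function $\psi$ with $z\psi(z)\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
I(P)\ge\frac{(\int\psi f_P')^2}{\int\psi^2f_P}=\frac{[\E\{\lambda Z\psi(Z/\lambda)\}]^2}{\E\,\psi(Z/\lambda)^2}.
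\end{equation}

\subsection{Proof of Theorem \ref{thm:info}}

The following lemma gives the last assertion of the theorem and is used again for Theorem \ref{thm:law}.

\begin{lemma}\label{lem:ladder}
Put $u_k=4^{-3k/4}/g(4^{-k})$. For any positive $t_0,\dots,t_N$ with $t_0=1$, there is $P\in\mathcal P_{4^N}$ such that
\[
\frac1{I(P)h_g(P)}\ge\frac{(\sum_kt_ku_k)^2}{3\,(\sum_kt_k^2)(\sum_kt_k2^{-k/2}u_k^2)},
\]
where the sums run over $0\le k\le N$.
\end{lemma}

\begin{proof}
Place mass $t_k2^{-3k/2}$ at the variance $4^{-k}$, for which $\lambda_k=2^k$. For this unnormalized measure, $\int g^{-1}dP=\sum t_ku_k$ and $\int\omega g^{-2}dP=\sum t_k2^{-k/2}u_k^2$. Moreover $f_P\ge\phi$, and
\[
\int\frac{\phi_{\lambda_j}'\phi_{\lambda_k}'}{\phi}=\frac{\lambda_j^3\lambda_k^3}{(\lambda_j^2+\lambda_k^2-1)^{3/2}}\le\min(\lambda_j,\lambda_k)^3 .
\]
Hence $I(P)\le\sum_{j,k}t_jt_k2^{-3|j-k|/2}\le3\sum_kt_k^2$.
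\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Let $\lambda,\mu$ be independent copies of $\omega^{-1/2}$ under $P$, and write $f=f_P$. Then $(f')^2=z^2\E(\lambda^2\mu^2\phi_\lambda\phi_\mu)$. Substituting $2\lambda^2\mu^2=\lambda^4+\mu^4-(\lambda^2-\mu^2)^2$, dividing by $f$ and integrating gives
\[
I(P)=\E\lambda^2-\frac12\E\Big\{(\lambda^2-\mu^2)^2\int\frac{z^2\phi_\lambda\phi_\mu}{f}\Big\}.
\]
Since $f\le\phi(0)\E\lambda$, identity \eqref{eq:gauss} yields
\[
I(P)\le\E\lambda^2-\frac1{2\E\lambda}\E\Big\{\lambda\mu\frac{(\lambda^2-\mu^2)^2}{(\lambda^2+\mu^2)^{3/2}}\Big\}.
\]
Now $(\sqrt\lambda+\sqrt\mu)^2(\lambda+\mu)^2>(\lambda+\mu)^3>(\lambda^2+\mu^2)^{3/2}$. The fraction inside the expectation is therefore at least $(\sqrt\lambda-\sqrt\mu)^2$, strictly so when $\lambda\ne\mu$. Also
\[
\tfrac12\E\{\lambda\mu(\sqrt\lambda-\sqrt\mu)^2\}=\E\lambda^2\,\E\lambda-(\E\lambda^{3/2})^2 .
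\]
It follows that $I(P)\le(\E\lambda^{3/2})^2/\E\lambda=1/h_{3/4}(P)$. The inequality is strict unless $P$ is a point mass, in which case both sides equal $1/\omega$.

For the second inequality in \eqref{eq:main}, rescale so that $1\le\omega\le R$. Apply \eqref{eq:cs} with $\psi(z)=\mathrm{sign}(z)|z|^{-1/2}1(|z|\ge1)$. Because $R^{-1/2}\le\lambda\le1$,
\begin{align*}
\E\{\lambda Z\psi(Z/\lambda)\}&=\E\{\lambda^{3/2}|Z|^{1/2}1(|Z|\ge\lambda)\}\ge p_0\,\E\lambda^{3/2},\\
\E\,\psi(Z/\lambda)^2&=\E\{\lambda|Z|^{-1}1(|Z|\ge\lambda)\}\le\{p_0+\phi(0)\log R\}\,\E\lambda .
\end{align*}
Both $1/p_0$ and $\phi(0)/p_0^2$ are less than $4$, which proves the bound.

Finally, apply Lemma \ref{lem:ladder} with $g(\omega)=\omega^{3/4}$, so that $u_k=1$, and with $t_k=N^{-1/2}$ for $k\ge1$. Since $\sum_k2^{-k/2}<3.5$, we obtain $1/(Ih_{3/4})\ge N/21$ for a distribution in $\mathcal P_{4^N}$.
\end{proof}

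\subsection{Proof of Corollary \ref{cor:iid}}

Suppose that $\bl y-\X\be$ is a mixture of centered normal vectors that does not depend on $\be$, with variances in a compact subset of $(0,\infty)$. The Fisher information matrix $\mathcal I$ for $\be$ is then constant. For $\bl c\neq\bl 0$, consider the line $\be=t\,\mathcal I^{-1}\bl c/(\bl c^\top\mathcal I^{-1}\bl c)$. On it $\bl c^\top\be=t$, and the information for $t$ is $1/(\bl c^\top\mathcal I^{-1}\bl c)$.

The van Trees inequality \citep{gill} says that the Bayes risk for $t$, under a smooth compactly supported prior, is at least the reciprocal of this information plus that of the prior. Dilating the prior sends its information to zero. Hence
\begin{equation}\label{eq:vt}
\sup_{\be}\E\{\bl c^\top(\hb-\be)\}^2\ge\bl c^\top\mathcal I^{-1}\bl c .
\end{equation}
In the setting of the corollary, $\mathcal I=\sum_iI(P_i)\x_i\x_i^\top$, and Theorem \ref{thm:info} completes the proof. \qed

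\subsection{Proof of Theorem \ref{thm:list}}

Write the listed variances as $\lambda_1^{-2},\dots,\lambda_n^{-2}$. Assign them by a uniformly random permutation $\tau$, so that observation $i$ has precision $\theta_i=\lambda_{\tau(i)}^2$. The score for $\be$ in the resulting mixture is $\sum_i\x_i\varepsilon_i\hat\theta_i$, where $\hat\theta_i=\E(\theta_i\mid\bs\varepsilon)$ depends only on $|\varepsilon_1|,\dots,|\varepsilon_n|$. By sign symmetry and exchangeability, $\mathcal I=J\,\X^\top\X$ with $J=\E(\varepsilon_1^2\hat\theta_1^2)$. In view of \eqref{eq:vt}, it suffices to prove
\begin{equation}\label{eq:J}
J\le\frac7n\,\frac{(\sum_k\lambda_k^{3/2})^2}{\sum_k\lambda_k}=\frac{7}{h_{3/4}(P_n)}.
\end{equation}

\textit{Step 1: a bound by ranks.} The posterior probability of $\tau$ is proportional to $\exp(-\sum_i\theta_i\varepsilon_i^2/2)$. Suppose that $|\varepsilon_l|\le|\varepsilon_1|$. Of two permutations that differ by exchanging positions $1$ and $l$, the one that gives the larger precision to $l$ is at least as probable. So $\E\{\chi(\theta_1)\mid\bs\varepsilon\}\le\E\{\chi(\theta_l)\mid\bs\varepsilon\}$ for every non-decreasing $\chi\ge0$. Summing over the $r$ indices $l$ with $|\varepsilon_l|\le|\varepsilon_1|$ gives
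\[
\E\{\chi(\theta_1)\mid\bs\varepsilon\}\le\frac1r\sum_k\chi(\lambda_k^2).
\]
Let $\theta_1'$ be a conditionally independent copy of $\theta_1$ given $\bs\varepsilon$. We have $\theta_1\theta_1'\le(\theta_1+\theta_1')\min(\theta_1,\theta_1')$. Using symmetry, and then the last display for $\theta_1'$ with $\chi=\min(\theta_1,\cdot)$, we get
\begin{equation}\label{eq:J2}
J=\E(\varepsilon_1^2\theta_1\theta_1')\le2\,\E\Big\{\frac{\varepsilon_1^2\theta_1}{r}\sum_k\min(\theta_1,\lambda_k^2)\Big\}.
\end{equation}

\textit{Step 2: the expected reciprocal rank.} Condition on $\tau(1)=j$ and on $\varepsilon_1=Z/\lambda_j$. Let $\Pi(t)$ be the probability that a standard normal variable lies in $[-t,t]$. Then $r-1$ is a sum of independent indicators with means $\Pi(\lambda_k|Z|/\lambda_j)$, $k\ne j$. If $s$ is the sum of these means, then
\[
\E(1/r)=\int_0^1\E\,t^{r-1}dt\le\int_0^1e^{-s(1-t)}dt\le\min(1,1/s)\le\frac2{1+s}.
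\]
Concavity gives $\Pi(t)\ge(1-p_0)\min(1,t)$. With $m_{jk}=\min(\lambda_j,\lambda_k)$, it follows that
\[
1+s\ge(1-p_0)\min(1,|Z|)\sum_km_{jk}/\lambda_j .
\]
Direct integration gives $\E\{Z^2/\min(1,|Z|)\}=2\phi(0)+p_0$, and $4\{2\phi(0)+p_0\}/(1-p_0)<7$. So \eqref{eq:J2} implies
\[
J\le\frac7n\sum_j\lambda_j\frac{\sum_km_{jk}^2}{\sum_km_{jk}} .
\]

\textit{Step 3: conclusion.} We have $m_{jk}\le(\lambda_j\lambda_k)^{1/2}$, and $m_{jk}/\lambda_k$ is non-increasing in $\lambda_k$. Chebyshev's association inequality, with weights proportional to $\lambda_k$, gives
\[
\frac{\sum_km_{jk}^2}{\sum_km_{jk}}\le\lambda_j^{1/2}\frac{\sum_km_{jk}\lambda_k^{1/2}}{\sum_km_{jk}}\le\lambda_j^{1/2}\frac{\sum_k\lambda_k^{3/2}}{\sum_k\lambda_k}.
\]
This proves \eqref{eq:J}. \qed

\subsection{Proof of Theorem \ref{thm:price}}

Let $\kappa^*$ denote the right side of \eqref{eq:price}. Note that \eqref{eq:grm} makes $g$ continuous.

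\textit{Lower bound.} Fix $P\in\mathcal P_R$ and any estimate. Take the one-way layout with $p$ groups of size $m$, let $\bl c$ select the first group mean, and draw the variances independently from $P$. The data are then $m$ independent vectors from a smooth location family with information $I(P)\bl I_p$. The local asymptotic minimax theorem \citep[Theorem 8.11]{vdv} bounds the limiting maximum risk, for any bowl-shaped loss, from below by the risk of the efficient normal limit. Thus
\[
\liminf_{m\to\infty}\sup_{\be}\E\min\Big\{M,\frac{m(\hat\beta_1-\beta_1)^2}{h_g(P)}\Big\}\ge\E\min\Big\{M,\frac{Z^2}{I(P)h_g(P)}\Big\}.
\]
By the law of large numbers, $m\,\bl c^\top H_\X(g(\Om),\Om)\bl c\to h_g(P)$ in probability. Since the loss is truncated, the display remains true with $h_g(P)/m$ replaced by $\bl c^\top H_\X(g(\Om),\Om)\bl c$ on the left.

For each $m$, choose $\be$ and a realization of $\Om$ whose conditional risk is at least this supremum minus $1/m$. These choices form an $R$-regular sequence. Letting $M\to\infty$ and varying $P$ gives $\kappa_R(g)\ge\kappa^*$.

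\textit{Construction of $\hb_A$.} Reparameterize so that $\X^\top\X=\bl I_p$. Write $\x_i=\ell_i\bl d_i$ with $\ell_i\ge0$ and $\|\bl d_i\|=1$. Then $\sum\ell_i^2=p$, and $\ell=\max_i\ell_i$ is the square root of the largest leverage.

Let $\varphi_j(\bl d,z)=d_jz$ for $j\le p$. Let $\varphi_{p+1},\varphi_{p+2},\dots$ enumerate the products of a monomial in $\bl d$ with $\sin(tz)$, for rational $t>0$. Each $\varphi_j$ is odd in $z$ and has bounded first and second derivatives in $z$. For $L\ge p$, let $\bs\varphi=(\varphi_1,\dots,\varphi_L)^\top$, with derivative $\bs\varphi'$ in $z$. Using the OLS residuals $\hat\varepsilon_i$, put
\begin{gather*}
\hat{\bl m}=\sum_i\ell_i\bs\varphi(\bl d_i,\hat\varepsilon_i),\qquad
\hat{\bl D}=\sum_i\ell_i\bs\varphi'(\bl d_i,\hat\varepsilon_i)\x_i^\top,\\
\hat{\bl G}=L^{-1}\bl I_L+\sum_i\ell_i^2\,\bs\varphi(\bl d_i,\hat\varepsilon_i)\bs\varphi(\bl d_i,\hat\varepsilon_i)^\top,\\
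\hb_L=\hb_{\mathrm{OLS}}+(\hat{\bl D}^\top\hat{\bl G}^{-1}\hat{\bl D})^{-1}\hat{\bl D}^\top\hat{\bl G}^{-1}\hat{\bl m}.
\end{gather*}
The first $p$ rows of $\hat{\bl D}$ form $\bl I_p$, so the inverse exists. Define $\bl m$ like $\hat{\bl m}$, with $\varepsilon_i$ in place of $\hat\varepsilon_i$. Define $\bl D$ and $\bl G$ by making the same replacement and taking expectations, and put $\bl J=\bl D^\top\bl G^{-1}\bl D$.

Fix $L$. The following bounds are uniform over all $n$, all designs, all $\be$, and all variances in $[1/L,L]$. The vector $\bs\xi=\hb_{\mathrm{OLS}}-\be$ is $O_P(1)$, and $|\hat\varepsilon_i-\varepsilon_i|\le\ell_i\|\bs\xi\|$. Also $\sum\ell_i^3\le p\ell$ and $\sum\ell_i^4\le p\ell^2$. Taylor expansion and Chebyshev's inequality therefore give
\[
\hat{\bl D}=\bl D+O_P(\ell),\qquad\hat{\bl G}=\bl G+O_P(\ell),\qquad\hat{\bl m}=\bl m-\bl D\bs\xi+O_P(\ell).
\]
The matrices $\bl D$, $\bl G$, $\bl G^{-1}$ and $\bl J^{-1}$ are uniformly bounded, and $\bl m=O_P(1)$. Hence, as $\ell\to0$,
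\begin{equation}\label{eq:exp}
\hb_L-\be=\bl J^{-1}\bl D^\top\bl G^{-1}\bl m+O_P(\ell).
\end{equation}
Since $\E\,\bl m=\bl0$ and $\mathrm{Cov}(\bl m)\preceq\bl G$, the leading term has mean zero and covariance at most $\bl J^{-1}$.

Choose $\epsilon_L\downarrow0$ so that, whenever $\ell\le\epsilon_L$ and the variances lie in $[1/L,L]$, the remainder in \eqref{eq:exp} has norm above $1/L$ with probability at most $1/L$. Define $\hb_A=\hb_L$, where $L$ is the largest index with $\ell\le\epsilon_L$, or $L=p$ if there is none. Along any regular sequence $L\to\infty$, and the remainder tends to zero in probability.

\textit{Upper bound.} Assume $\kappa^*<\infty$ and take an $R$-regular sequence. Write $\bl J_n$ for $\bl J$ and $\bl H_n$ for the oracle covariance, whose eigenvalues are bounded away from zero and infinity. By \eqref{eq:exp}, it suffices to show that every subsequence has a further subsequence along which $\bl J_n\to\bl J_\infty$ and $\bl H_n\to\bl H_\infty$, with $\kappa^*\bl J_\infty\succeq\bl H_\infty^{-1}$.

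Let $\nu_n$ be the measure with mass $\ell_i^2$ at $(\bl d_i,\omega_i)$. For $\bl a\in\mathbb R^p$, maximizing a quadratic in $\bs\alpha$ gives
\begin{equation}\label{eq:var}
\bl a^\top\bl J_n\bl a=\sup_{\bs\alpha\in\mathbb R^L}\Big[\int\E_\omega\{2(\bl a^\top\bl d)\,v'(\bl d,\varepsilon)-v(\bl d,\varepsilon)^2\}\,d\nu_n-\frac{\|\bs\alpha\|^2}L\Big],
\end{equation}
where $v=\bs\alpha^\top\bs\varphi$ and $\E_\omega$ refers to $\varepsilon\sim N(0,\omega)$. Integration by parts gives $\E_\omega v'=\E_\omega(\varepsilon v)/\omega$. The integrand is thus at most $(\bl a^\top\bl d)^2/\omega$, so $\bl J_n$ is bounded.

Pass to a subsequence along which $\bl J_n\to\bl J_\infty$ and $\nu_n\to\nu$ weakly. Then $\bl H_n\to\bl H_\infty=\bl A^{-1}\bl B\bl A^{-1}$, where
\[
\bl A=\int\frac{\bl d\bl d^\top}{g(\omega)}\,d\nu,\qquad\bl B=\int\frac{\omega\,\bl d\bl d^\top}{g(\omega)^2}\,d\nu .
\]
Disintegrate $\nu$ into its marginal $\nu_1$ for $\bl d$ and conditional distributions $P_{\bl d}\in\mathcal P_R$ for $\omega$. Let $\bar\nu$ be the measure on pairs $(\bl d,z)$ with marginal $\nu_1$ and conditional densities $f_{P_{\bl d}}$. Put
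\[
v^*(\bl d,z)=-(\bl a^\top\bl d)\,f_{P_{\bl d}}'(z)/f_{P_{\bl d}}(z).
\]
For any fixed finite linear combination $v$ of the $\varphi_j$, taking limits in \eqref{eq:var} gives $\bl a^\top\bl J_\infty\bl a\ge2\langle v,v^*\rangle-\|v\|^2$, with the inner product and norm of $L^2(\bar\nu)$.

Such combinations are dense among the functions in $L^2(\bar\nu)$ that are odd in $z$. Indeed, an odd function orthogonal to all of them is orthogonal to every monomial in $\bl d$ times $e^{itz}$, by symmetry and continuity in $t$, and so it vanishes. Letting $v\to v^*$ yields
\begin{equation}\label{eq:Jinf}
\bl a^\top\bl J_\infty\bl a\ge\int(\bl a^\top\bl d)^2I(P_{\bl d})\,d\nu_1 .
\end{equation}
For any $\bl b\in\mathbb R^p$, the definitions of $\kappa^*$ and $h_g$ give
\[
\kappa^*(\bl a^\top\bl d)^2I(P_{\bl d})\ge\frac{(\bl a^\top\bl d)^2}{h_g(P_{\bl d})}\ge\int\Big\{\frac{2(\bl a^\top\bl d)(\bl b^\top\bl d)}{g(\omega)}-\frac{\omega(\bl b^\top\bl d)^2}{g(\omega)^2}\Big\}dP_{\bl d}.
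\]
Integrating over $\bl d$ gives $\kappa^*\bl a^\top\bl J_\infty\bl a\ge2\bl a^\top\bl A\bl b-\bl b^\top\bl B\bl b$. The choice $\bl b=\bl B^{-1}\bl A\bl a$ shows that $\kappa^*\bl J_\infty\succeq\bl H_\infty^{-1}$.

In the location model with $P_n\to P$, inequality \eqref{eq:Jinf} reads $J_\infty\ge I(P)$. This gives the last statement of the theorem. \qed

\subsection{Proof of Theorem \ref{thm:law}}

We use \eqref{eq:price} throughout and write $u(\omega)=\omega^{3/4}/g(\omega)$.

\textit{Part (a), sufficiency.} Apply \eqref{eq:cs} with $\psi(z)=z/g(z^2)$. By \eqref{eq:grm},
\[
\lambda Z\psi(Z/\lambda)=\frac{Z^2}{g(\omega Z^2)}\ge\frac{1(|Z|\ge1)}{g(\omega)} .
\]
Using monotonicity for $|Z|\ge1$ and \eqref{eq:slow} for $|Z|<1$,
\[
\psi(Z/\lambda)^2=\frac{\omega Z^2}{g(\omega Z^2)^2}\le\frac{K^2\omega}{g(\omega)^2}\,(Z^2+|Z|^{2-4\gamma}).
\]
Hence $\kappa(g)\le K^2(1+\E|Z|^{2-4\gamma})/p_0^2$, which is finite because $2-4\gamma>-1$.

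\textit{Part (a), necessity.} Let $\kappa=\kappa(g)<\infty$. Point masses show that $\kappa\ge1$. Fix any variance, and rescale so that it equals $1$ and $g(1)=1$. In the notation of Lemma \ref{lem:ladder}, $u_0=1$. Also \eqref{eq:grm} gives $g(4^{-k})\ge4^{-k}$, that is, $2^{-k/2}u_k\le1$.

Put $U=(\sum_{k=1}^Nu_k^2)^{1/2}$ and $t_k=u_k/U$ for $k\ge1$. Then
\[
\sum_kt_k^2=2,\qquad\sum_kt_k2^{-k/2}u_k^2\le\sum_kt_ku_k=1+U .
\]
The lemma gives $1+U\le6\kappa$. Let $N\to\infty$ and undo the scaling. With $C_0=36\kappa^2$, we obtain
\[
\Sigma(\omega):=\sum_{k\ge0}u(4^{-k}\omega)^2\le C_0\,u(\omega)^2\qquad\text{for every }\omega>0 .
\]
Consequently $\Sigma(\omega/4)=\Sigma(\omega)-u(\omega)^2\le(1-1/C_0)\Sigma(\omega)$. Iterating,
\[
u(4^{-k}\omega)^2\le C_0(1-1/C_0)^k\,u(\omega)^2 .
\]
Define $\epsilon\in(0,3/4)$ by $1-1/C_0=4^{-2\epsilon}$, and let $\gamma=3/4-\epsilon$. The last display says that $g(4^k\omega)\le\sqrt{C_0}\,4^{k\gamma}g(\omega)$ for all $k\ge0$ and $\omega>0$. Since $g$ is non-decreasing, \eqref{eq:slow} follows with $K=4\sqrt{C_0}$.

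\textit{Part (b), sufficiency.} Put $\tilde g(\omega)=\sup_{0<s\le1}s^{-3/4}g(s\omega)$. By \eqref{eq:fast}, $g\le\tilde g\le Kg$, so $h_g\le K^2h_{\tilde g}$. The function $a(\omega)=\omega^{3/4}/\tilde g(\omega)$ is non-increasing. By \eqref{eq:grm}, the function $\omega^{1/4}a(\omega)=\omega/\tilde g(\omega)$ is non-decreasing.

Let $\E_*$ denote expectation under the distribution proportional to $\omega^{-3/4}dP$. As in Proposition 1 of \citet{bzl}, two applications of the association inequality give
\[
\E_*(\omega^{1/4}a^2)\le\E_*(a)\,\E_*(\omega^{1/4}a)\le(\E_*a)^2\,\E_*\omega^{1/4}.
\]
This is the statement $h_{\tilde g}(P)\le h_{3/4}(P)$. Theorem \ref{thm:info} now gives $I(P)h_g(P)\le K^2$.

\textit{Part (b), necessity.} Suppose that \eqref{eq:fast} fails for every $K$, and let $0<\epsilon<1$. After rescaling, $g(1)=1$ and $u(\omega_1)\le\epsilon$ for some $\omega_1<1$. Since $g(\omega_1)\le1$, we have $\omega_1^{1/4}\le\epsilon^{1/3}$.

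Put $t=\epsilon^{-1/3}$, and let $P$ have mass $1$ at $1$ and mass $t\omega_1^{3/4}$ at $\omega_1$. Then $1/h_g(P)\le(1+t\epsilon)^2\le4$ and $f_P\le2\phi(0)$. Keeping only the component at $\omega_1$ and using \eqref{eq:gauss} gives $\int(f_P')^2\ge2^{-3/2}\phi(0)t^2$. Thus $I(P)\ge t^2/6$, and $I(P)h_g(P)\ge\epsilon^{-2/3}/24$. This is unbounded as $\epsilon\to0$.

\textit{Part (c).} We exhibit a saddle point, in the manner of \citet{huber}. For $\psi(z)=\mathrm{sign}(z)|z|^{1-2\gamma}$,
\begin{equation}\label{eq:mom}
\begin{aligned}
\E\{\lambda Z\psi(Z/\lambda)\}&=\E|Z|^{2-2\gamma}\,\E\,\omega^{-\gamma},\\
\E\,\psi(Z/\lambda)^2&=\E|Z|^{2-4\gamma}\,\E\,\omega^{1-2\gamma}.
\end{aligned}
\end{equation}
So \eqref{eq:cs} gives $\kappa(g)\le K_\gamma:=\E|Z|^{2-4\gamma}/(\E|Z|^{2-2\gamma})^2$. The formula $\E|Z|^s=2^{s/2}\Gamma\{(s+1)/2\}/\sqrt\pi$ shows that $K_\gamma$ is the stated constant.

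Let $q=2-2\gamma\in(1/2,2]$. The density $f^*$ proportional to $\exp(-|z|^q)$ is a normal scale mixture for every $0<q\le2$, because $s\mapsto\exp(-s^{q/2})$ is completely monotone \citep[see also][]{west}. Let $P^*$ be its mixing distribution. We have $-(f^*)'=q\psi f^*$ away from zero, and $\int\psi^2f^*<\infty$ because $q>1/2$. Thus both moments of $\omega$ in \eqref{eq:mom} are finite under $P^*$, and \eqref{eq:cs} is an equality. That is, $I(P^*)h_\gamma(P^*)=1/K_\gamma$.

It remains to pass to compact supports. Let $P_{a,b}$ be the unnormalized restriction of $P^*$ to $[a,b]$. By monotone convergence, $h_\gamma(P_{a,b})\to h_\gamma(P^*)$ as $a\to0$ and $b\to\infty$. For fixed $a$, the integrand of $I(P_{a,b})$ is at most $z^2\int_{\omega\ge a}\lambda^4\phi_\lambda\,dP^*$, by the Cauchy--Schwarz inequality. This function is integrable, so $I(P_{a,b})\to I(P_{a,\infty})$ as $b\to\infty$.

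For any mixture, $(f')^2/f$ equals $z^2f$ times the square of a weighted mean of $\lambda^2$. Deleting the largest values of $\lambda$ lowers both factors, so $I(P_{a,\infty})\le I(P^*)$. Letting $a\to0$ gives $\kappa(g)\ge K_\gamma$. \qed

\subsection{Proof of Corollary \ref{cor:kant}}

Put $\rho=R^{1/4}$. Let $P$ have mass $1$ at $R$ and mass $\rho^{-3}$ at $1$, a two-point configuration of the kind used by \citet{liang}. Then
\[
1/h_1(P)=\rho^{-4}+\rho^{-3},\qquad h_{3/4}(P)=\frac{\rho^{-2}+\rho^{-3}}{4\rho^{-6}} .
\]
Theorems \ref{thm:info} and \ref{thm:price} give $\kappa_R(g)\ge h_{3/4}(P)/h_1(P)=(1+\rho)^2/(4\rho)$.

For the upper bound, let $P$ be a distribution on $[1,R]$ and write $I=I(P)$. Apply \eqref{eq:cs} three times. The choice $\psi(z)=z$ gives $I\ge1/R$. The choice $\psi(z)=\mathrm{sign}(z)$ gives $2f_P(0)\le\sqrt I$. For $\psi(z)=z^{-1}1(|z|\ge1)$ we have $\int\psi^2f_P\le2f_P(0)$, and so $(p_0\E\lambda^2)^2\le2f_P(0)I\le I^{3/2}$. Therefore
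\[
\frac1{I\,h_1(P)}=\frac{\E\lambda^2}I\le\frac{I^{-1/4}}{p_0}\le3.2\,R^{1/4},
\]
and Theorem \ref{thm:price} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

For a set $S=S(\bl b,\bl a,\bl e)$, write $N(S)$ for its count and $m(S)=\E N(S)$. Put
\[
\zeta=\sup_S\big|\sqrt{N(S)}-\sqrt{m(S)}\big|.
\]
We first bound $\zeta$ by the standard symmetrization argument.

\begin{lemma}\label{lem:vc}
For $t>0$, $\Pr(\zeta>2+t)\le\frac83(145n)^{3p}e^{-t^2/2}$.
\end{lemma}

\begin{proof}
Let $N'$ be the counts for an independent copy $\bl y'$ of $\bl y$. For a fixed $S$ with $m(S)>0$, we have $\E(\sqrt{N'}-\sqrt m)^2\le\mathrm{Var}(N')/m\le1$. So $|\sqrt{N'}-\sqrt m|\le2$ with probability at least $3/4$. Conditioning on $\bl y$ gives
\[
\Pr(\zeta>2+t)\le\tfrac43\Pr\Big\{\sup_S\big|\sqrt{N(S)}-\sqrt{N'(S)}\big|>t\Big\}.
\]
Now condition on the unordered pairs $\{y_i,y_i'\}$. For a fixed $S$, the difference $N-N'$ is a sum of at most $N+N'$ independent random signs. Also $|\sqrt N-\sqrt{N'}|\le|N-N'|/\sqrt{N+N'}$. By Hoeffding's inequality, this exceeds $t$ with probability at most $2e^{-t^2/2}$.

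Membership of a point $(\x,y)$ in $S$ is determined by the signs of five polynomials in $(\bl b,\bl a,\bl e)$, namely $\x^\top\bl a$, $(\x^\top\bl e)^2\pm\x^\top\bl a$, $y-\x^\top\bl b$ and $y-\x^\top(\bl b+\bl a)$. A family of $s$ polynomials of degree at most $2$ in $k\le s$ variables has at most $(16es/k)^k$ sign patterns, zeros included \citep[Corollary 2.1]{goldberg}. With $s=10n$ and $k=3p$, the sets $S$ pick out at most $(145n)^{3p}$ subsets of the $2n$ points. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
By Lemma \ref{lem:vc}, with probability at least $1-\delta$, $\zeta^2$ is at most an absolute constant times $p\log n+\log(1/\delta)$. The rest of the argument is deterministic.

\textit{Step 1: balance at the estimate.} Let $t\ge0$. For observations that satisfy the covariate restriction, the sets $S(\be+t\bl a,\bl a,\bl e)$ and $S(\be+t\bl a,-\bl a,\bl e)$ require $\varepsilon_i/\x_i^\top\bl a$ to lie in $(t,t+1]$ and $[t-1,t)$, respectively. The first event is no more probable than the second. Hence $T(\hb_S)\le T(\be)\le2\zeta$. For all $t\ge0$, $\bl a$ and $\bl e'$, the sets $S^\pm=S(\hb_S+t\bl a,\pm\bl a,\bl e')$ therefore satisfy
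\begin{equation}\label{eq:bal}
\sqrt{m(S^+)}-\sqrt{m(S^-)}\le4\zeta .
\end{equation}

\textit{Step 2: one slab width.} Fix $\De=s(\hb_S-\be)\ne\bl0$ with $0<s\le1$, and fix $\bl e\in\mathbb R^p$. For the indices with $d_i=\x_i^\top\De\ne0$, put
\[
\xi_i=|d_i|/\sqrt{\omega_i},\qquad\eta_i=\min(1,\xi_i),\qquad u_i=|\x_i^\top\bl e|/\sqrt{|d_i|}.
\]
All sums below are over these indices. For $u>0$ define
\[
W(u)=\sum_{u_i\ge u}\eta_i,\qquad V(u)=\sum_{u_i\ge u}\eta_i^{3/2},
\]
so that $V\le W\le n$.

Given $r\ge1$ and $u>0$, take $\bl a=-r\De$, $t=(1/s-1)/r$ and $\bl e'=\sqrt r\,\bl e/u$. Then $\hb_S+t\bl a=\be+\De$, and the covariate restriction selects exactly the indices with $u_i\ge u$. Such an observation falls in $S^+$ if $1-r\le\varepsilon_i/d_i<1$, and in $S^-$ if $1<\varepsilon_i/d_i\le1+r$. The corresponding probabilities $q_i^\pm$ satisfy $q_i^+\le\min(1,r\xi_i)\le r\eta_i$ and
\[
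q_i^+-q_i^-=\int_0^{r\xi_i}\phi(\xi_i-z)(1-e^{-2\xi_iz})\,dz\ge0 .
\]
Suppose that $r\eta_i\ge1$. Restrict the integral to $[0,1]$ if $\xi_i\le1$, and to $[\xi_i-1,\xi_i]$ otherwise. Using $1-e^{-2x}\ge(1-e^{-2})\min(1,x)$, we obtain in both cases
\[
q_i^+-q_i^-\ge\tfrac12\phi(1)(1-e^{-2})\,\eta_i\ge\eta_i/10 .
\]
By \eqref{eq:bal}, $m(S^+)-m(S^-)\le8\zeta\sqrt{m(S^+)}$. It follows that
\begin{equation}\label{eq:scale}
\sum_{u_i\ge u}\eta_i\,1(r\eta_i\ge1)\le80\,\zeta\sqrt{rW(u)} .
\end{equation}

\textit{Step 3: all slab widths.} Multiply \eqref{eq:scale} by $r^{-3/2}/2$ and integrate over $1\le r\le n$. This gives
\[
\sum_{u_i\ge u}\eta_i(\eta_i^{1/2}-n^{-1/2})_+\le40\,\zeta\log n\,\sqrt{W(u)} .
\]
Since $n^{-1/2}W\le\sqrt W$, we conclude that $V(u)\le\Lambda_1\sqrt{W(u)}$, where $\Lambda_1=1+40\zeta\log n$.

\textit{Step 4: all covariate regions.} Let $v^2=\sum u_i^2\eta_i=2\int_0^\infty uW(u)\,du$. Assume $v>0$, since otherwise the bound below is trivial. We split $\sum u_i\eta_i^{3/2}=\int_0^\infty V(u)\,du$ into three parts. The range $u\le v/n$ contributes at most $v$. The range $u\ge v$ contributes at most $v^{-1}\int uW\,du=v/2$. By Step 3 and the Cauchy--Schwarz inequality, the remaining range contributes at most
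\[
\Lambda_1\Big(\int_0^\infty uW\,du\Big)^{1/2}\Big(\int_{v/n}^v\frac{du}u\Big)^{1/2}=\Lambda_1v\sqrt{(\log n)/2}.
\]
Thus $\sum u_i\eta_i^{3/2}\le\{3/2+\Lambda_1\sqrt{(\log n)/2}\}v\le\Lambda v$, provided that $C$ is large enough.

\textit{Step 5: the oracle covariance.} Let $\tilde\omega_i=\max(\omega_i,d_i^2)$, so that $\eta_i=|d_i|\tilde\omega_i^{-1/2}$. Then
\[
u_i\eta_i^{3/2}=|\x_i^\top\bl e|\,|\x_i^\top\De|\,\tilde\omega_i^{-3/4},\qquad u_i^2\eta_i=(\x_i^\top\bl e)^2\,\tilde\omega_i^{-1/2}.
\]
Put $\bl A=\X^\top\Om_{\De}^{-3/4}\X$ and $\bl B=\X^\top\Om_{\De}^{-1/2}\X$. Step 4 shows that $\bl e^\top\bl A\De\le\Lambda(\bl e^\top\bl B\bl e)^{1/2}$ for every $\bl e$. Taking $\bl e=\bl B^{-1}\bl A\De$ gives $\De^\top\bl A\bl B^{-1}\bl A\De\le\Lambda^2$, which is \eqref{eq:finite}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:finite}}

Work on the event of Theorem \ref{thm:finite}, and suppose that the conclusion fails. The segment from $\bl0$ to $\hb_S-\be$ then contains a point $\De$ with
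\[
\Lambda^2<\De^\top\bl H^{-1}\De\le\min_{i:\,\x_i\ne\bl0}\frac{\omega_i}{\x_i^\top\bl H\x_i}.
\]
By the Cauchy--Schwarz inequality, $(\x_i^\top\De)^2\le\omega_i$ for every $i$. Hence $\Om_{\De}=\Om$, which contradicts \eqref{eq:finite}. \qed

\end{document}
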